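# ON THE LENGTH OF ALMOST EVERY NEWTON TRAJECTORY IN CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when almost every Newton trajectory

$$u(t)\in\operatorname{Argmin}\{f(x)-e^{-t}\langle x_0^*,x\rangle : x\in\mathbb R^n\},\qquad x_0^*\in\partial f(u_0)\setminus\{0\},$$

has finite length as $t\to+\infty$, where "almost every" refers to the direction of $x_0^*$. Here $n\ge2$, and $f$ is a closed proper convex function whose optimal set $S$ is nonempty and bounded. Suppose that $f-\min f\ge\varphi(d(\cdot,S))$ near $S$, with $\varphi$ nondecreasing and $0<\varphi(\rho)\le\rho^2$. If $S$ is a point or a polytope, it suffices that $\int_0^1\sqrt{\ln(1/\varphi(\rho))}\,d\rho<+\infty$. For arbitrary $S$, it suffices that $\int_0^1\sqrt{\rho^{-1}\ln(1/\varphi(\rho))}\,d\rho<+\infty$. Both conditions are exact, the second one already for a ball: whenever the integral diverges, we construct a function with the prescribed growth for which *every* nonconstant trajectory has infinite length. For growth of the form $\exp(-\rho^{-p})$ we determine the critical exponent of each set $S$. It is given by the diameters of the caps of $S$ and can be any number in $[1,2]$.

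**Key words.** Convex minimization, continuous Newton method, finite length, growth conditions, support functions.

**AMS subject classifications.** 34D05, 52A41, 90C25, 90C31

**1. Introduction.** The continuous Newton method for the convex problem

$$(P)\qquad \min\{f(x):x\in\mathbb R^n\}$$

is the differential equation

$$\nabla^2f(u(t))\dot u(t)+\nabla f(u(t))=0.\tag{1}$$

Along a solution, the gradient keeps its direction and decays like $e^{-t}$. Alvarez and Pérez [1, §3] used this fact to define Newton trajectories for any closed proper convex function by

$$u(t)\in\operatorname{Argmin}\{f(x)-e^{-t}\langle x_0^*,x\rangle:x\in\mathbb R^n\},\qquad x_0^*\in\partial f(u_0).\tag{2}$$

For coercive $f$ they showed that $f(u(t))$ decreases to the optimal value. Under strong convexity they obtained exponential convergence, as for the steepest descent method.

Without strong convexity, the two methods can still be compared by the distance they travel. Bounded steepest descent trajectories of a convex function on $\mathbb R^n$ always have finite length (Manselli and Pucci [7], Daniilidis, David, Durand-Cartagena and Lemenant [5]). On the other hand, Bolte and Pauwels [3, §5.6] constructed, for each finite $k\ge2$, a coercive convex $C^k$ function on the plane for which one solution of (1) has several limit points, and therefore infinite length. Ryu [9] recently found a trajectory of infinite length for Nesterov's flow.

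The example of [3] concerns one particular direction of $x_0^*$. Since (2) organizes the trajectories of any convex function into a family indexed by the unit sphere, one may ask whether infinite length is exceptional in this family. We know of no earlier work on this question.

We shall see that the answer depends on the flatness of $f$ and on the shape of $S=\operatorname{Argmin}f$. Let $f-\min f\ge\varphi(d(\cdot,S))$ near $S$, where $S$ is nonempty and bounded, $\varphi$ is nondecreasing and $0<\varphi(\rho)\le\rho^2$. When $S$ is a point or a polytope, this growth guarantees finite length as $t\to+\infty$ in almost every direction if and only if

$$\int_0^1\sqrt{\ln\frac1{\varphi(\rho)}}\;d\rho<+\infty.\tag{3}$$

When $S$ is unrestricted, the exact condition becomes

$$\int_0^1\sqrt{\frac1\rho\ln\frac1{\varphi(\rho)}}\;d\rho<+\infty.\tag{4}$$

Thus every Hölder error bound is sufficient. For a unique minimizer, the borderline is the classical flat function $e^{-1/|x|^2}$. In fact, for small $\epsilon>0$ the $C^\infty$ function

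$$f(x)=\exp\Big(-\frac1{|x|^2}+\epsilon\cos\frac{1+x_1}{|x|^2}+\epsilon\cos\frac{2+x_2}{|x|^2}\Big),\qquad f(0)=0,\tag{5}$$

is convex for $|x|\le1/2$, and each of its nonconstant Newton trajectories in this ball converges to $0$ with infinite length.

Conditions (3) and (4) resemble the condition $\int_0\ln(1/\varphi)<+\infty$, under which Bolte, Daniilidis, Ley and Mazet [2] obtain the Kurdyka–Łojasiewicz inequality for convex functions. That inequality does not control individual Newton trajectories: we show that one of them can have infinite length even under quadratic growth at a unique minimizer.

After the preliminaries of §2, we prove in §3 a finite length criterion for an arbitrary compact optimal set, with no smoothness assumption. In §4 we give a general construction of functions with long trajectories. In §5 we combine the two to establish the exactness of (3) and (4), and to compute for each $S$ the critical exponent $p(S)$ in the scale $\exp(-\rho^{-p})$.

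## 2. Preliminaries.

**2.1. Basic assumptions.** Throughout, $n\ge2$ and $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is a closed proper convex function such that

$$(H_0)\qquad S=\operatorname{Argmin}f\ \text{ is nonempty and bounded, and }\min f=0.$$

Let $g=f^*$ and let $\Omega$ be the interior of its domain. Then $0\in\Omega$ and $\partial g(0)=S$. On $\Omega$, the map $\partial g$ is upper semicontinuous with nonempty compact convex values [8].

A *gauge* is a nondecreasing function $\varphi$ on $(0,1]$ with $0<\varphi(\rho)\le\rho^2$. The upper bound is a normalization, since replacing $\varphi$ by $\min\{\varphi,\rho^2\}$ affects neither (3) nor (4). Our growth condition is

$$(H_\varphi)\qquad f(x)\ge\varphi(d(x,S))\quad\text{whenever }d(x,S)>0\text{ is small enough.}$$

We put

$$\rho_k=2^{-k},\qquad \ell_k=\ln\frac1{\varphi(\rho_k)}\ge k\ln4,\qquad \varphi_p(\rho)=\min\{\rho^2,\exp(-\rho^{-p})\}\quad(p>0).$$

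The unit sphere is denoted by $\mathbb S$, its uniform probability measure by $\sigma$, and its gradient and Laplacian by $\nabla_{\mathbb S}$ and $\Delta_{\mathbb S}$. The support function of a set $K$ is $h_K$; see [10] for its elementary properties. The letter $C$ denotes positive constants which may change from line to line. The theorems of Rademacher and Alexandrov, the density theorem and the area formula can be found in [6].

**2.2. Length of the trajectories.** Condition (2) means that $u(t)\in\partial g(e^{-t}x_0^*)$. We always take $x_0^*\ne0$, and we call $x_0^*/|x_0^*|$ the *direction* of the trajectory. For $0<a\le b$ with $\overline B(0,b)\subset\Omega$, let

$$L(\theta;a,b)=\sup\Big\{\sum_{i=1}^m|x^i-x^{i-1}|:\ a\le r^0<\dots<r^m\le b,\ x^i\in\partial g(r^i\theta)\Big\}.$$

This quantity is subadditive in the interval $[a,b]$. It is a Borel function of $\theta$, because the supremum is upper semicontinuous once $m$ and a positive lower bound for the gaps $r^i-r^{i-1}$ are fixed.

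We say that $\theta$ is *rectifiable* if $\sup_{0<a<b}L(\theta;a,b)<+\infty$ for some $b>0$. In that case, every selection $u(\cdot)$ in (2) with direction $\theta$ has finite length, jumps included, on some interval $[T,+\infty)$.

We call $f$ *regular* if $f\in C^1(\mathbb R^n)\cap C^\infty(\mathbb R^n\setminus S)$ and $\nabla^2f$ is positive definite outside $S$. Then $\nabla f$ is a diffeomorphism from $\mathbb R^n\setminus S$ onto $\Omega\setminus\{0\}$, and (1) and (2) are equivalent for $u_0\notin S$. A trajectory then has finite length exactly when its direction is rectifiable, and "almost every direction" is the same as "almost every initial point outside $S$".

**2.3. Caps of the optimal set.** For $\theta\in\mathbb S$ and $\rho>0$, define

$$S(\theta,\rho)=\{x\in S:\langle x,\theta\rangle\ge h_S(\theta)-\rho\},$$

$$c(\theta,\rho)=\rho+\operatorname{diam}S(\theta,\rho),\qquad \delta(\theta,\rho)=\frac{\rho}{c(\theta,\rho)}\le1.$$

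Let $x_\theta$ be a maximizer of $\langle\cdot,\theta\rangle$ on $S$.

**LEMMA 2.1.** (i) *Both $c(\theta,\cdot)$ and $\delta(\theta,\cdot)$ are nondecreasing.*

(ii) *If $\theta'\in\mathbb S$ and $|\theta'-\theta|\le\delta(\theta,\rho)/2$, then*

$$0\le h_S(\theta')-\langle x_\theta,\theta'\rangle\le\frac\rho2,\qquad \frac12\le\frac{c(\theta',\rho)}{c(\theta,\rho)}\le2.$$

(iii) *For almost every $\theta$ we have $c(\theta,\rho)=O(\sqrt\rho)$ as $\rho\to0$. If $S$ is a polytope, then $c(\theta,\rho)=O(\rho)$ for almost every $\theta$.*

*Proof.* Translate $S$ so that $x_\theta=0$. The caps increase with $\rho$, and $\lambda^{-1}S(\theta,\lambda\rho)\subset S(\theta,\rho)$ for $\lambda\ge1$. This proves (i).

For $x\in S$, put $\tau=-\langle x,\theta\rangle$ and $M=\max\{\rho,\tau\}$. By (i), $|x|\le c(\theta,M)\le M/\delta(\theta,\rho)$, so that $|\langle x,\theta'\rangle+\tau|\le M/2$. It follows that $0\le h_S(\theta')\le\rho/2$ and

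$$\tau-\frac M2\le h_S(\theta')-\langle x,\theta'\rangle\le\tau+\frac M2+\frac\rho2.$$

Hence $S(\theta,\rho)\subset S(\theta',2\rho)$ and $S(\theta',\rho)\subset S(\theta,2\rho)$. Together with (i), this gives (ii).

By Alexandrov's theorem and homogeneity, for almost every $\theta$ we have $h_S(\theta+z)\le C|z|^2$ for small $z$. Every $x\in S(\theta,\rho)$ then satisfies $\langle x,z\rangle\le\rho+C|z|^2$, and taking $|z|=\sqrt\rho$ gives $|x|\le(1+C)\sqrt\rho$. If $S$ is a polytope, almost every $\theta$ exposes a vertex, and the small caps are homothetic to each other. $\square$

**3. Finite length in almost every direction.** We first show that, for almost every direction, the choice of a selection in (2) only concerns the value taken during a jump.

**LEMMA 3.1.** *For almost every $\theta\in\mathbb S$, the function $\langle\cdot,\theta\rangle$ is injective on $\partial g(r\theta)$ for all $r>0$ with $r\theta\in\Omega$.*

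*Proof.* Let $Z$ be the set of $y\in\Omega\setminus\{0\}$ at which one can choose $x(y),x'(y)\in\partial g(y)$ such that $\nu(y)=x(y)-x'(y)$ is nonzero and orthogonal to $y$. We must show that the radial projection of $Z$ is $\sigma$-null. Monotonicity of $\partial g$, applied to the pairs $x(y),x'(z)$ and $x'(y),x(z)$, gives

$$|\langle\nu(y),z-y\rangle|\le\big(|x(z)-x(y)|+|x'(z)-x'(y)|\big)|z-y|,\qquad y,z\in Z.\tag{6}$$

We begin with the classical covering of the singular set of a convex function (cf. [11]). Split $Z$ into countably many pieces, on each of which $x$ and $x'$ stay within $|w-w'|/20$ of fixed rational points $w\ne w'$, respectively. On such a piece, (6) yields

$$|\langle w-w',z-y\rangle|\le\tfrac3{10}|w-w'|\,|z-y|.$$

The piece therefore equals $\Phi(D)$, where $D\subset\mathbb R^{n-1}$ and $\Phi:\mathbb R^{n-1}\to\mathbb R^n$ parametrizes a Lipschitz graph.

For each $j\ge1$, split $D$ into countably many sets on which $x\circ\Phi$ and $x'\circ\Phi$ oscillate by less than $1/j$. Almost every $\xi\in D$ is a differentiability point of $\Phi$ and, for every $j$, a point of outer density one of the set containing it. At such a point, (6) implies

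$$|\langle\nu(\Phi(\xi)),\Phi'(\xi)v\rangle|\le\frac2j|\Phi'(\xi)v|\qquad\text{for all }v\text{ and }j.$$

Thus the range of $\Phi'(\xi)$ is the hyperplane $\nu(\Phi(\xi))^\perp$, which contains $\Phi(\xi)$. Consequently the Jacobian of $\Phi/|\Phi|$ vanishes almost everywhere on $D$. By the area formula, the image of $D$ under this map is null. $\square$

We write $g_r$ for the radial derivative of $g$, and $g_r^+,g_r^-$ for its right and left versions. These are the maximum and the minimum of $\langle\cdot,\theta\rangle$ on $\partial g(r\theta)$.

**PROPOSITION 3.2.** *Let $0<a\le b$ with $\overline B(0,b)\subset\Omega$, and let $\psi\ge0$ be smooth on $\mathbb S$. Then*

$$\int_{\mathbb S}\psi(\theta)L(\theta;a,b)\,d\sigma\le A_1+\sqrt{A_1A_2},\tag{7}$$

*where*

$$A_1=\int_{\mathbb S}\psi\,[g_r^+(b\theta)-g_r^-(a\theta)]\,d\sigma,$$

$$A_2=\int_a^b\!\!\int_{\mathbb S}\Big[(n-1)\psi\,g_r(r\theta)+\frac{g(r\theta)}r\,\Delta_{\mathbb S}\psi\Big]d\sigma\,\frac{dr}r.$$

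*Proof.* Suppose first that $g$ is smooth. The trace of $\nabla^2g(r\theta)$ on $\theta^\perp$ is

$$T=\frac{n-1}r\,g_r+\frac1{r^2}\Delta_{\mathbb S}g\ge0.$$

Since the Hessian is positive semidefinite, $|\nabla^2g(r\theta)\theta|^2\le g_{rr}(g_{rr}+T)$. Therefore

$$L(\theta;a,b)=\int_a^b|\nabla^2g(r\theta)\theta|\,dr\le\int_a^b\big(g_{rr}+\sqrt{g_{rr}T}\big)\,dr.$$

We have $\iint\psi g_{rr}\,dr\,d\sigma=A_1$, and integration by parts on $\mathbb S$ gives $\iint\psi T\,dr\,d\sigma=A_2$. The Cauchy–Schwarz inequality proves (7).

In general, let $g_\eta$ be the mollifications of $g$, and take $a'<a$ and $b'>b$ close to $a$ and $b$. Consider a direction $\theta$ as in Lemma 3.1 such that $g$ is differentiable at $r\theta$ for almost every $r$. By Fubini's theorem, almost every direction qualifies.

Each $\partial g(r\theta)$ is then a segment, possibly a point. By monotonicity and upper semicontinuity, its endpoints are the limits of $\nabla g(r'\theta)$ as $r'\uparrow r$ and as $r'\downarrow r$. Replacing each $x^i$ in the definition of $L$ by these two endpoints does not shorten the polygon. Hence $L(\theta;a,b)$ is at most the corresponding supremum over differentiability points with radii in $(a',b')$. At these points $\nabla g_\eta\to\nabla g$, so that

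$$L(\theta;a,b)\le\liminf_{\eta\to0}\int_{a'}^{b'}|\nabla^2g_\eta(r\theta)\theta|\,dr.$$

The gradients $\nabla g_\eta(y)$ are locally uniformly bounded, and their cluster points lie in $\partial g(y)$. The smooth case, Fatou's lemma and dominated convergence give (7) with $A_1,A_2$ computed on $[a',b']$. It remains to let $a'\uparrow a$ and $b'\downarrow b$. $\square$

REMARK. Take $\psi=1$ and put $w(r)=\int g_r^+(r\theta)\,d\sigma$. Then $A_1\le w(b)-w(0^+)$ and $A_2\le(n-1)w(b)\ln(b/a)$. Letting $b\to0$ shows that, under $(H_0)$ alone, the mean of $L(\theta;be^{-T},b)$ is $o(\sqrt T)$. Here $w$ plays the role that the mean width plays in the analysis of Steiner points of nested convex bodies [4]. That analysis bounds the length of an averaged path, whereas (7) bounds the average of the lengths.

**THEOREM 3.3.** *Let $f$ satisfy $(H_0)$ and $(H_\varphi)$ for a gauge $\varphi$. Then almost every direction $\theta$ such that*

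$$\int_0^1c(\theta,\rho)\sqrt{\ln\frac1{\varphi(\rho)}}\;\frac{d\rho}\rho<+\infty\tag{8}$$

*is rectifiable.*

*Proof.* Put $r_k=\varphi(\rho_k)/2$, so that $r_k\to0$. If $x\in\partial g(y)$, the subgradient inequality gives $f(x)\le|y|\,d(x,S)$. Moreover $d(x,S)\to0$ as $y\to0$. By $(H_\varphi)$, there is $k_0$ such that $k\ge k_0$ and $|y|\le r_k$ imply $d(x,S)<\rho_k$. Hence

$$h_S(\theta)\le\frac{g(r\theta)}r\le g_r^\pm(r\theta)\le h_S(\theta)+\rho_k\qquad(0<r\le r_k,\ \theta\in\mathbb S).\tag{9}$$

For $k\ge k_0$, define

$$L_k(\theta)=L(\theta;r_{k+1},r_k),\qquad q_k(\theta)=c(\theta,\rho_k)\sqrt{\ell_{k+1}},$$

$$U_k(\theta)=\{\theta'\in\mathbb S:|\theta'-\theta|<\delta(\theta,\rho_k)/4\}.$$

Fix $\theta$, write $\delta=\delta(\theta,\rho_k)$, and translate so that $x_\theta=0$; this changes no length. Choose $0\le\psi\le1$, equal to $1$ on $U_k(\theta)$, supported within distance $\delta/2$ of $\theta$, and such that $|\Delta_{\mathbb S}\psi|\le C\delta^{-2}$. By (9) and Lemma 2.1(ii), both $g/r$ and $g_r^\pm$ lie in $[0,3\rho_k/2]$ on the support of $\psi$ when $r\le r_k$. Since $\ln(r_k/r_{k+1})\le\ell_{k+1}$, Proposition 3.2 applies with

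$$A_1\le C\rho_k\delta^{n-1},\qquad A_2\le C\rho_k\delta^{n-3}\ell_{k+1}.$$

As $\delta\le1\le\ell_{k+1}$, we obtain, with $C$ depending only on $n$,

$$\int_{U_k(\theta)}L_k\,d\sigma\le C\,\sigma(U_k(\theta))\,q_k(\theta).\tag{10}$$

We sum these estimates as in the conditional Borel–Cantelli lemma. Let $M_k=1+q_{k_0}+\dots+q_k$. For $j\le k$ we have $U_k(\theta)\subset U_j(\theta)$, by Lemma 2.1(i). Lemma 2.1(ii) then shows that, on $U_k(\theta)$, both $q_k$ and $M_k$ stay within a factor $2$ of their values at $\theta$.

By compactness and Vitali's covering lemma, $\mathbb S$ is covered by finitely many balls $U_k(\theta_i)$ such that the concentric balls with one third of the radius are disjoint. Therefore (10) gives

$$\int_{\mathbb S}\frac{L_k}{M_k^2}\,d\sigma\le C\sum_i\sigma(U_k(\theta_i))\frac{q_k(\theta_i)}{M_k(\theta_i)^2}\le C\int_{\mathbb S}\frac{q_k}{M_k^2}\,d\sigma.$$

With $M_{k_0-1}=1$ we have $q_k/M_k^2\le1/M_{k-1}-1/M_k$, so the right-hand sides have a finite sum. Thus $\sum L_k/M_k^2<+\infty$ almost everywhere. In particular, $\sum L_k<+\infty$ at almost every $\theta$ where $\sum q_k<+\infty$.

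Finally, for $\rho\in[\rho_{k+2},\rho_{k+1}]$ we have $c(\theta,\rho)\sqrt{\ln(1/\varphi(\rho))}\ge q_k(\theta)/4$. So (8) implies $\sum q_k(\theta)<+\infty$. $\square$

**4. Functions with long Newton trajectories.** We shall prescribe the sublevel sets of $f$ through their support functions. Convexity of $f$ then amounts to concavity of these functions with respect to the level. This principle goes back to de Finetti, Fenchel and Crouzeix, and it underlies the counterexamples of Torralba and of [2, 3] (see [3, §2.1]). Our additional task is to produce as much length as a prescribed growth allows.

Fix a nonempty compact convex set $S$ and a gauge $\varphi$. For $k\ge0$, put

$$s_k=k+\frac{\ell_k}4,\qquad m_k=s_{k+1}-s_k\ge1,\qquad J_k=\Big[s_k+\frac14,\ s_{k+1}-\frac14\Big].$$

Since $\frac34\ln4>1$, we have $s_k\le\ell_k$. The interval $J_k$ contains at least $m_k/2$ nonoverlapping intervals of length $1/2$. For $\varphi=\varphi_p$, both $s_k$ and $m_k$ are of exact order $\rho_k^{-p}$.

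A sublinear function is called *smooth* if it is $C^\infty$ away from the origin. A family of functions indexed by $k$ is called *moderate* if its derivatives of each order are bounded on $\mathbb S$ (or on $\mathbb R\times\mathbb S$) by $C\rho_k^{-N}$, where $C$ and $N$ may depend on the order.

**PROPOSITION 4.1.** *There is an absolute constant $\kappa\in(0,1]$ with the following property. Let $H_k(s,y)$, $k\ge0$, be sublinear in $y$ and $C^\infty$ on $\mathbb R\times(\mathbb R^n\setminus\{0\})$. Suppose that on $\mathbb R\times\mathbb S$*

$$|H_k-h_S|\le\kappa\rho_k,\qquad|\partial_sH_k|+|\partial_s^2H_k|\le\frac{\kappa\rho_k}{m_k}.\tag{11}$$

*Then there is a regular function $f$ with optimal set $S$, satisfying $(H_\varphi)$, for which a direction $\theta$ is not rectifiable whenever*

$$\sum_k\int_{J_k}|\nabla_{\mathbb S}\,\partial_sH_k(s,\theta)|\,ds=+\infty.\tag{12}$$

*If $\varphi=\varphi_p$ and $(H_k)$ is moderate, then $f\in C^\infty(\mathbb R^n)$.*

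*Proof. Step 1: the support functions.* Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,-1/4]$ and to $1$ on $[1/4,+\infty)$. Fix also a smooth $\beta\ge0$, equal to $1$ on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$. The functions

$$\chi_0(s)=1-\chi(s-s_1),\qquad\chi_k(s)=\chi(s-s_k)-\chi(s-s_{k+1})\quad(k\ge1)$$

form a partition of unity, with $\chi_k=1$ on $J_k$. Let $G=\sum\chi_kH_k$. By (11), on $\mathbb R\times\mathbb S$ we have

$$|G_s+G_{ss}|\le\frac{E(s)}2,\qquad\text{where}\quad E(s)=C_0\kappa\sum_k\rho_k\Big(\frac{\chi_k(s)}{m_k}+\beta(s-s_k)\Big)$$

and $C_0$ is an absolute constant. The function $E$ is positive, bounded by $C\kappa$ and constant near $-\infty$. Its integral over $[s_j,s_{j+1}]$ is at most $C\kappa\rho_j$. Define

$$R(s)=\int_{\mathbb R}\min\{1,e^{\tau-s}\}E(\tau)\,d\tau,\qquad h(s,y)=G(s,y)+R(s)|y|.$$

Then $R$ is positive and decreasing, $R'$ is bounded, $R'+R''=-E$, and $R(s)\to+\infty$ as $s\to-\infty$. Since $m_j\ge1$ and $e>2$,

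$$R(s_k)\le C\kappa\Big(e^{-k}+\sum_{j<k}\rho_je^{-(k-j-1)}+\sum_{j\ge k}\rho_j\Big)\le C\kappa\rho_k.$$

So $h(s,\cdot)\to h_S$ uniformly on $\mathbb S$ as $s\to+\infty$. We fix $\kappa$ so small that

$$h(s_k,\cdot)\le h_S+\rho_{k+1}\quad\text{on }\mathbb S.\tag{13}$$

On $\mathbb R\times\mathbb S$ we have $h_s+h_{ss}\le-E/2$, and $h_s$ is bounded. Integration gives

$$-e^sh_s(s,\theta)\ge\frac12\int_{-\infty}^se^\tau E(\tau)\,d\tau.\tag{14}$$

The right-hand side is positive, and it tends to $+\infty$ because $\rho_ke^{s_k}\ge(e/2)^k$. Hence $\mu=-1/(e^sh_s)$ is positive, satisfies $\mu_s<0$, and tends to $0$ uniformly as $s\to+\infty$.

*Step 2: the function.* Let $K_s$ be the convex body with support function $h(s,\cdot)$. These bodies decrease strictly, their union is $\mathbb R^n$, and their intersection is $S$. Put

$$f(x)=\inf\{e^{-s}:x\in K_s\}.$$

The function $v\mapsto h(-\ln v,\theta)$, extended by $h_S(\theta)$ at $v=0$, is continuous. It is concave, since its second derivative is $v^{-2}(h_s+h_{ss})$. Therefore

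$$\operatorname{epi}f=\{(x,v):v\ge0,\ \langle x,\theta\rangle\le h(-\ln v,\theta)\text{ for all }\theta\in\mathbb S\}$$

is closed and convex. So $f$ is a finite convex function with optimal set $S$. If $\rho_{k+1}<d(x,S)\le\rho_k$, then $x\notin K_{s_k}$ by (13), and

$$f(x)\ge e^{-s_k}\ge\varphi(\rho_k)\ge\varphi(d(x,S)).$$

This proves $(H_\varphi)$.

*Step 3: the trajectories.* The point of $\partial K_s$ with outer normal $\theta$ is

$$X(s,\theta)=\nabla_yh(s,\theta)=h\,\theta+\nabla_{\mathbb S}h.$$

Each $x\notin S$ lies on exactly one $\partial K_s$. It has a unique normal there, because $K_s$ is the sum of a convex set and a ball. Thus $X:\mathbb R\times\mathbb S\to\mathbb R^n\setminus S$ is bijective. Its derivative in $\theta$ is the restriction of $\nabla_y^2h$ to $\theta^\perp$, which is at least $R(s)I$, while $\langle X_s,\theta\rangle=h_s<0$. So $X$ is a diffeomorphism, with Jacobian at least $|h_s|R^{n-1}$ in absolute value.

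Differentiating $f(X(s,\theta))=e^{-s}$, we find

$$\nabla f(X(s,\theta))=\mu(s,\theta)\,\theta.$$

Since $\mu_s<0$, the Hessian of $f$ is invertible outside $S$, hence positive definite. Since $\mu\to0$ uniformly, $f\in C^1(\mathbb R^n)$. Thus $f$ is regular, and its trajectories with direction $\theta$ run along the curve $X(\cdot,\theta)$. On $J_k$, the component of $X_s$ orthogonal to $\theta$ is $\nabla_{\mathbb S}\partial_sH_k$. So (12) implies infinite length.

*Step 4: smoothness.* Let $\varphi=\varphi_p$ and let $(H_k)$ be moderate. For $s\in[s_k,s_{k+1}]$ we have $E\ge C^{-1}\rho_k^{1+p}$ on $[s-1,s]$. The same lower bound follows for $R(s)$ and, by (14), for $|h_s|$. Hence each derivative of $X$, and the reciprocal of its Jacobian, is bounded by a power of $s$ as $s\to+\infty$. The same is then true of each derivative of $X^{-1}$. All derivatives of $f=e^{-s(x)}$ therefore tend to $0$ at $\partial S$, and $f\in C^\infty(\mathbb R^n)$. $\square$

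EXAMPLE 1. *An exceptional direction under quadratic growth.*

Let $S=\{0\}$ and $\varphi(\rho)=\rho^2$. With $\omega=4\pi2^k$ and $\epsilon=1/(\omega^2m_k)$, put

$$H_k(s,y)=\frac{\kappa\rho_k}4|Y|,\qquad Y=(y_2+\epsilon y_1\sin\omega s,\ \epsilon y)\in\mathbb R^{1+n}.$$

On $\mathbb S$ we have $\epsilon\le|Y|\le2$, $|Y_s|\le\epsilon\omega$ and $|Y_{ss}|\le\epsilon\omega^2$. The first two $s$-derivatives of $|Y|$ are thus bounded by $\epsilon\omega$ and $2\epsilon\omega^2$, and (11) holds. At the first basis vector $e_1$,

$$\partial_{y_2}H_k(s,e_1)=\frac{\kappa\rho_k}4\,\frac{\sin\omega s}{\sqrt{1+\sin^2\omega s}}.$$

The interval $J_k$ contains at least $2^k$ periods, so the terms of (12) are bounded away from zero for $\theta=e_1$. Hence "almost every" cannot be replaced by "every" in Theorem 3.3.

The next result converts a single displacement $V$ of a support point into about $m_k$ oscillations of size about $V/\sqrt{m_k}$. This matches the square root in (8).

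**PROPOSITION 4.2.** *Let $\gamma=\kappa/44$. For each $k\ge0$, let $(P_{kj},Q_{kj})$, $1\le j\le N_k$, be pairs of smooth sublinear functions, each within $\gamma\rho_k$ of $h_S$ on $\mathbb S$. Put*

$$V_k(\theta)=\max_j|\nabla_{\mathbb S}(P_{kj}-Q_{kj})(\theta)|.$$

*Then there is a regular function $f$ with optimal set $S$, satisfying $(H_\varphi)$, for which $\theta$ is not rectifiable whenever*

$$\sum_kN_k^{-2}\,V_k(\theta)\sqrt{m_k}=+\infty.\tag{15}$$

*If $\varphi=\varphi_p$, $N_k=O(k+1)$, and the pairs are moderate uniformly in $j$, then $f\in C^\infty(\mathbb R^n)$.*

*Proof.* We fix $k$, omit it from the notation, and set $\rho=2\gamma\rho_k$. Let

$$z_j(y)=\frac{P_j(y)-Q_j(y)}{\rho|y|}\in[-1,1],\qquad\Psi_j(z,s)=1+\frac{z^2}8+\frac{\cos(\sqrt m\,z+4\pi js)}{8j^2m},$$

$$H(s,y)=\frac1N\sum_{j=1}^N\Big[\frac{P_j(y)+Q_j(y)}2+\rho|y|\,\Psi_j(z_j(y),s)\Big].$$

With primes denoting derivatives in $z$, the Hessian in $y$ of the $j$-th bracket is

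$$\Big(\frac12+\Psi_j'\Big)\nabla^2P_j+\Big(\frac12-\Psi_j'\Big)\nabla^2Q_j+\rho(\Psi_j-z_j\Psi_j')\nabla^2|y|+\rho|y|\,\Psi_j''\,\nabla z_j\otimes\nabla z_j.$$

For $|z|\le1$ we have $7/8\le\Psi_j\le5/4$, $|\Psi_j'|\le3/8$ and $\Psi_j''>0$. All four terms are therefore positive semidefinite, and $H(s,\cdot)$ is sublinear. On $\mathbb S$,

$$|H-h_S|\le2\rho,\qquad|H_s|+|H_{ss}|\le\frac{(4\pi+16\pi^2)\rho}{8m}\le\frac{22\rho}m,$$

so (11) holds. Moreover,

$$\nabla_{\mathbb S}H_s=-\frac\pi{2N\sqrt m}\sum_{j=1}^N\frac1j\cos(\sqrt m\,z_j+4\pi js)\,\nabla_{\mathbb S}(P_j-Q_j).$$

These cosines are orthogonal on every interval $I$ of length $1/2$. Multiplying by the one whose index attains $V(\theta)$ and integrating, we get

$$\int_I|\nabla_{\mathbb S}H_s|\,ds\ge\frac{\pi V(\theta)}{8N^2\sqrt m}.$$

There are at least $m/2$ such intervals in $J_k$, so (15) implies (12). Under the last assumptions the family $(H_k)$ is moderate. Proposition 4.1 now gives all the conclusions. $\square$

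## 5. Exact growth conditions.

We smooth a sublinear function $P$ by averaging $P(Oy)$ over $O\in SO(n)$ against a standard mollifier supported in $\{\|O-I\|\le\eta\}$. The result $P^\eta$ is sublinear and smooth. On $\mathbb S$ we have $|P^\eta-P|\le\eta\operatorname{Lip}(P)$, and the derivatives of order $j$ are $O(\eta^{-j}\operatorname{Lip}(P))$.

We shall also use the inequality $\sqrt{\ell_k}\le2\sqrt{s_0}+2\sum_{j<k}\sqrt{m_j}$. For $\alpha>0$ it gives

$$\int_0^1\rho^{\alpha-1}\sqrt{\ln\frac1{\varphi(\rho)}}\,d\rho\le C\sum_k\rho_k^\alpha\sqrt{\ell_k}\le C\Big(\sqrt{s_0}+\sum_k\rho_k^\alpha\sqrt{m_k}\Big).\tag{16}$$

**5.1. Unique minimizers and polytopes.**

**THEOREM 5.1.** *Let $\varphi$ be a gauge.*

(i) *Suppose that (3) holds. If $f$ satisfies $(H_0)$ and $(H_\varphi)$, and its optimal set is a point or a polytope, then almost every direction is rectifiable.*

(ii) *Suppose that (3) fails. Then every nonempty compact convex set $S$ is the optimal set of a regular function satisfying $(H_\varphi)$ for which no direction is rectifiable. For $\varphi=\varphi_p$ with $p\ge2$, this function can be taken in $C^\infty(\mathbb R^n)$.*

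*Proof.* Part (i) follows from Theorem 3.3 and Lemma 2.1(iii).

For (ii), smooth $h_S$ to obtain a moderate family $Q_k$ within $\gamma\rho_k/2$ of $h_S$. Apply Proposition 4.2 to the two pairs $(Q_k+\frac12\gamma\rho_ky_j,\ Q_k)$, $j=1,2$. Since

$$|\nabla_{\mathbb S}\theta_1|^2+|\nabla_{\mathbb S}\theta_2|^2=2-\theta_1^2-\theta_2^2\ge1,\tag{17}$$

we have $V_k\ge\gamma\rho_k/3$ everywhere. By (16) with $\alpha=1$, the series (15) diverges for every $\theta$. $\square$

EXAMPLE 2. *An elementary function at the threshold.*

Let $f=e^F$ be the function (5) for $r=|x|\le1/2$, extended by $+\infty$ elsewhere. Write $\omega_j=(j+x_j)/r^2$. For a vector $\xi$ with radial component $\xi_r$ and tangential component $\xi'$, put

$$\|\xi\|_x^2=r^{-6}\xi_r^2+r^{-4}|\xi'|^2.$$

When $\epsilon=0$,

$$\langle\nabla F,\xi\rangle^2+\langle\nabla^2F\,\xi,\xi\rangle=(4r^{-6}-6r^{-4})\xi_r^2+2r^{-4}|\xi'|^2\ge2\|\xi\|_x^2.$$

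Each of $\langle\nabla r^{-2},\xi\rangle^2$, $\langle\nabla\omega_j,\xi\rangle^2$ and $|\langle\nabla^2\omega_j\,\xi,\xi\rangle|$ is at most $C\|\xi\|_x^2$. Therefore $\langle\nabla^2f\,\xi,\xi\rangle\ge(2-C\epsilon)f\|\xi\|_x^2$. For small $\epsilon$, the function $f$ is thus convex, with positive definite Hessian for $0<r\le1/2$.

Consider a trajectory with direction $\theta$. It tends to $0$ without reaching it. Let $\Pi$ be the orthogonal projection onto $\theta^\perp$, and put $s=r^{-2}$. We have

$$r^4\nabla F=\Lambda x-\epsilon r^2\sum_{j=1}^2\sin\omega_j\;e_j,\qquad\Lambda=2+2\epsilon\sum_{j=1}^2(j+x_j)\sin\omega_j.$$

Along the trajectory $\Pi\nabla F=0$, so that

$$\Pi x=\frac\epsilon{\Lambda s}\sum_{j=1}^2\sin\omega_j\;\Pi e_j.$$

In particular $|\Pi x|\le C\epsilon r^2$. Since $\langle x,\theta\rangle>0$, we get $\langle x,\theta\rangle=r+O(r^3)$, and hence $\omega_j=js+\theta_j\sqrt s+O(\epsilon)+o(1)$. At the first time when $s=2\pi k+\tau$, with $0\le\tau\le2\pi$, we therefore have

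$$\frac{4\pi k}\epsilon\,\Pi x=\sum_{j=1}^2\sin\big(j\tau+\theta_j\sqrt{2\pi k}\big)\,\Pi e_j+O(\epsilon)+o(1).$$

Here the constant in $O(\epsilon)$ is absolute, and $o(1)$ is uniform in $\tau$ as $k\to\infty$. As a function of $\tau$, the sum has mean zero and, by (17), mean square at least $1/2$. Two of its values are thus at least $1/\sqrt2$ apart. For small $\epsilon$ and large $k$, the trajectory consequently travels at least $\epsilon/(8\pi k)$ between its first visits to $s=2\pi k$ and $s=2\pi(k+1)$. Its length is infinite.

**5.2. General optimal sets.**

**THEOREM 5.2.** *Let $\varphi$ be a gauge.*

(i) *If (4) holds, then almost every direction is rectifiable for every $f$ satisfying $(H_0)$ and $(H_\varphi)$.*

(ii) *If (4) fails, then the closed unit ball is the optimal set of a regular function satisfying $(H_\varphi)$ for which no direction is rectifiable. For $\varphi=\varphi_p$ with $p\ge1$, this function can be taken in $C^\infty(\mathbb R^n)$.*

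*Proof.* Part (i) again follows from Theorem 3.3 and Lemma 2.1(iii).

For (ii), we use the four pairs $P(y)=|y|\,(1+\zeta(y/|y|))$, $Q(y)=|y|$, where

$$\zeta(\theta)=\gamma\rho_k\cos\frac{\theta_j}{\sqrt{\rho_k}}\quad\text{or}\quad\zeta(\theta)=\gamma\rho_k\sin\frac{\theta_j}{\sqrt{\rho_k}},\qquad j=1,2.$$

On $\theta^\perp$, the Hessian of $P$ is $(1+\zeta)I+\nabla^2_{\mathbb S}\zeta\ge(1-3\gamma)I$, so $P$ is sublinear. The pairs are moderate, and (17) gives $V_k\ge\gamma\sqrt{\rho_k}/2$ everywhere. We conclude by Proposition 4.2 and (16) with $\alpha=1/2$. $\square$

In the scale $\varphi_p$, the critical exponent is thus $2$ for a polytope and $1$ for a ball. For any nonempty compact convex set $S$, define

$$p(S)=2\ \operatorname*{ess\,inf}_{\theta\in\mathbb S}\ \liminf_{\rho\to0}\frac{\ln c(\theta,\rho)}{\ln\rho}.$$

Lemma 2.1(iii) and the bound $c(\theta,\rho)\ge\rho$ show that $1\le p(S)\le2$.

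**THEOREM 5.3.** *Let $S\subset\mathbb R^n$ be a nonempty compact convex set.*

(i) *If $0<p<p(S)$, then almost every direction is rectifiable for every $f$ with optimal set $S$ satisfying $(H_0)$ and $(H_{\varphi_p})$.*

(ii) *If $p>p(S)$, then $S$ is the optimal set of a regular function $f\in C^\infty(\mathbb R^n)$ satisfying $(H_{\varphi_p})$ whose Newton trajectories have infinite length for a set of initial points of positive measure.*

*Proof.* For (i), choose $\alpha$ with $p<2\alpha<p(S)$. For almost every $\theta$ we have $c(\theta,\rho)\le\rho^\alpha$ for small $\rho$. Thus (8) holds and Theorem 3.3 applies.

For (ii), we construct $N_k=O(k+1)$ moderate pairs such that, for almost every $\theta$,

$$V_k(\theta)\ge C^{-1}c(\theta,\rho_k)\quad\text{for all large }k.\tag{18}$$

This will suffice. Choose $\alpha$ with $p(S)<2\alpha<p$. By Lemma 2.1(i), the lower limit defining $p(S)$ may be taken along the sequence $\rho_k$. On a set of directions of positive measure, we therefore have $c(\theta,\rho_k)\ge\rho_k^\alpha$ for infinitely many $k$. Since $m_k\ge C^{-1}\rho_k^{-p}$, the terms of (15) are unbounded for almost all of these directions.

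*Nonsmooth pairs.* Put $\rho=\gamma\rho_k/4$. Consider each coordinate $i$ and each $\lambda\in\{\rho,2\rho,4\rho,\dots\}$ with $\lambda\le\operatorname{diam}S$. Let $F_0$ and $F_1$ be the sets of $x\in S$ for which $x_i/\lambda$ is an even integer and an odd integer, respectively. With the convention $h_\emptyset=-\infty$, form the pair

$$P=\max\{h_S,\ h_{F_0}+2\rho|\cdot|\},\qquad Q=\max\{h_S,\ h_{F_1}+2\rho|\cdot|\}.$$

Add the two pairs $(h_S+\rho y_j,\ h_S)$, $j=1,2$. We obtain $O(k+1)$ pairs of uniformly Lipschitz sublinear functions, all within $2\rho$ of $h_S$ on $\mathbb S$.

Let $\theta$ be a differentiability point of all these functions, and put $D=\operatorname{diam}S(\theta,\rho)$. We claim that one of the pairs satisfies

$$|\nabla_{\mathbb S}(P-Q)(\theta)|\ge C^{-1}c(\theta,\rho).\tag{19}$$

If $D<16\sqrt n\,\rho$, one of the last two pairs does, by (17). Otherwise, choose $\lambda$ with $2\lambda\le D/\sqrt n<4\lambda$, so that $\lambda>4\rho$. The projection of $S(\theta,\rho)$ on some coordinate axis $i$ is an interval of length at least $2\lambda$. The cap therefore meets both $F_0$ and $F_1$, and

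$$P(\theta)=h_{F_0}(\theta)+2\rho,\qquad Q(\theta)=h_{F_1}(\theta)+2\rho.$$

Let $x^0\in F_0$ and $x^1\in F_1$ attain these support functions. Then $x^0+2\rho\theta\in\partial P(\theta)$ and $x^1+2\rho\theta\in\partial Q(\theta)$. Hence $\nabla(P-Q)(\theta)=x^0-x^1$, which has norm at least $\lambda$. Its component along $\theta$ is $P(\theta)-Q(\theta)$, of absolute value at most $2\rho<\lambda/2$. The tangential component is thus at least $\lambda/2$, which proves (19).

*Smoothing.* Replace each function $P$ by $P^\eta$, with $\eta=\eta_0\rho_k^4$. For a small constant $\eta_0$, the new functions are within $\gamma\rho_k$ of $h_S$. They are also moderate. At differentiability points $y$ in the unit ball, and for $0<\tau\le1$, convexity gives

$$|\partial_i(P^\eta-P)(y)|\le\frac{P(y+\tau e_i)+P(y-\tau e_i)-2P(y)+C\eta}\tau.$$

Since $P$ is Lipschitz, integration along lines shows that the second difference has integral $O(\tau^2)$ over the ball. Taking $\tau=\sqrt\eta$ and using homogeneity, we get

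$$\int_{\mathbb S}|\nabla P^\eta-\nabla P|\,d\sigma\le C\rho_k^2.$$

The set of directions where one of the gradients changes by more than $\rho_k^{3/2}$ therefore has measure $O((k+1)\rho_k^{1/2})$. By the Borel–Cantelli lemma, almost every $\theta$ belongs to only finitely many of these sets. Since $c(\theta,\rho)\ge\frac\gamma4c(\theta,\rho_k)\ge\frac\gamma4\rho_k$, estimate (18) follows from (19). $\square$

REMARK. At $p=p(S)$, Theorems 5.1 and 5.2 provide counterexamples for polytopes and for balls. We do not decide this endpoint for a general set $S$.

EXAMPLE 3. *Intermediate exponents.*

Let $n=2$ and $0<q\le1/3$. Define a $\pi$-periodic measure $\nu$ on the circle of angles by dividing $[0,\pi)$ repeatedly into thirds, with mass proportions $(q,1-2q,q)$. Since $\nu$ is symmetric and nonatomic, Minkowski's existence theorem [10] gives a strictly convex body $S$ such that the boundary arc with normals in an interval $I$ has length $\nu(I)$.

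By the law of large numbers, for almost every angle $\omega$, the interval of generation $j$ containing $\omega$ has mass $3^{-j(d+o(1))}$, where

$$d=-\tfrac13\log_3\big(q^2(1-2q)\big).$$

Adjacent intervals of the same generation have comparable masses, because the two outer proportions are equal. Thus the intervals of length $\tau$ on either side of $\omega$ have mass $\tau^{d+o(1)}$ as $\tau\to0$.

Turning the normal by $\pm\tau$ therefore moves the support point by $\tau^{d+o(1)}$. It lowers the height of this point, in the original direction, by $\int_0^\tau\sin t\;d\nu(\omega\pm t)=\tau^{d+1+o(1)}$. It follows that $c(\theta,\rho)=\rho^{d/(d+1)+o(1)}$ for almost every $\theta$, and so

$$p(S)=\frac{2d}{d+1}.$$

As $q$ varies, $d$ ranges over $[1,+\infty)$. Together with the case of a polytope, this shows that every number in $[1,2]$ is the critical exponent of a planar optimal set.

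## REFERENCES

[1] Alvarez F, Pérez JM (1998) A dynamical system associated with Newton's method for parametric approximations of convex minimization problems. *Appl. Math. Optim.* 38 : 193-217.

[2] Bolte J, Daniilidis A, Ley O, Mazet L (2010) Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. Amer. Math. Soc.* 362 : 3319-3363.

[3] Bolte J, Pauwels E (2022) Curiosities and counterexamples in smooth convex optimization. *Math. Programming* 195 : 553-603. Section numbers refer to arXiv:2001.07999.

[4] Bubeck S, Klartag B, Lee YT, Li Y, Sellke M (2018) Chasing nested convex bodies nearly optimally. arXiv:1811.00999.

[5] Daniilidis A, David G, Durand-Cartagena E, Lemenant A (2015) Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.* 25 : 1211-1239.

[6] Evans LC, Gariepy RF (1992) *Measure Theory and Fine Properties of Functions*. CRC Press, Boca Raton.

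[7] Manselli P, Pucci C (1991) Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* 38 : 211-227.

[8] Rockafellar RT (1970) *Convex Analysis*. Princeton University Press.

[9] Ryu EK (2026) Nesterov flow may travel infinitely long to converge to a minimizer. arXiv:2604.06651.

[10] Schneider R (2014) *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edition. Cambridge University Press.

[11] Zajíček L (1979) On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Math. J.* 29 : 340-348.
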